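# The communication exponent of distributed support recovery for jointly sparse Gaussian signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $V$ nodes takes $m$ measurements of its own $k$-sparse signal in $\mathbb R^n$, and the signals have a common support. We determine, up to a factor $n^{o(1)}$, how many indices the nodes must exchange to recover it. The signals and the private sensing matrices are Gaussian, $m$ is proportional to $k$, and $\log n\ll k\le n^{1-\Omega(1)}$. The number of nodes is a power of $n$, and the number of rounds is at most polynomial. Without noise, and with $m/k$ tending to a limit below one, about $k+nV^{-m/k}$ messages allow one node to recover the support on any connected graph of diameter $n^{o(1)}$. With polynomially fewer messages, no interactive protocol on any graph recovers a constant fraction of it. With a fixed positive noise level, the same holds for every limit of $m/k$, with an adjusted exponent.

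## 1 Introduction

In the joint sparsity model JSM-2 [2], the nodes of a network take compressed measurements of different signals with the same support. A node with too few measurements can find the support only with help from the others. We ask how much communication this help requires.

Fosson, Matamoros, Antón-Haro and Magli [1] study this setting when the sensing matrices are private and the messages are indices in $\{1,\dots,n\}$. Their algorithm DJ-IST announces every component that enters or leaves the current estimate. In their experiments it is more accurate than the greedy method DC-OMP 1 of [3], and much cheaper than DC-OMP 2. They present it as an optimal compromise on the basis of this comparison, and give no lower bound for general protocols.

The problem is well understood when communication is free. Without noise, $k+1$ measurements allow a node to work alone, given unlimited computation [2]. For $(\log k)^2\le m<k/2$, a fusion center needs $\Theta((k/m)^2\log (k(n-k)))$ nodes [4].

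Under communication limits, Amiraz, Krauthgamer and Nadler [5] show that thresholding and voting can recover a sparse Gaussian mean with sublinear communication, and that additional machines can lower the cost. They leave optimality open, and they mention different signals with a common support as a further setting. Related schemes for regression appear in [6]. Lower bounds are known for sparse means, regression and correlations [7, 8, 9], mainly for weak signals, and for the detection of planted structures [10]. To our knowledge, none of these works determines the cost of JSM-2.

The aim of this paper is to find the exponent of this cost for the Gaussian ensemble used in [1]. Let $\theta=\lim m/(k(1+\sigma^2))$, where $\sigma^2$ is the noise-to-signal ratio. Under Assumptions 1 and 2 below, on connected graphs of diameter $n^{o(1)}$, the number of messages that is necessary and sufficient is
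$$n^{o(1)}\big(k+nV^{-\theta}\big)\quad\text{for one node},\qquad n^{o(1)}\big(Vk+nV^{-\theta}\big)\quad\text{for all nodes}.$$
The second expression, minimized over $V$, is $n^{o(1)}k(n/k)^{1/(1+\theta)}$. The upper bound adapts the voting scheme of [5]. The main contribution is the lower bound, which holds for all interactive protocols and loses no power of $k$.

The usual direct-sum argument reveals all but one support index to the nodes. Here that argument cannot give the right exponent, because a node that knows $k-1$ indices can cancel part of their interference. We show that this cancellation is unavailable until the transcript carries substantial information on the support. We then show that the transcript does not reach that point.

Several tools come from earlier work. We use the Hellinger decomposition of [11, 8], and we truncate and average likelihood ratios as in [8, 9, 10]. Stopping when the posterior becomes concentrated is an idea from [12]. Our randomized stopping rule is inspired by the sparse vector technique of differential privacy [13]. Lemma 3 is a second moment computation of the kind used in [14].

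Section 2 describes the model and Section 3 the voting algorithm. Section 4 studies what a single node can infer, and Section 5 proves the lower bound. Section 6 compares transmission costs.

### 1.1 Notation

We write $[n]=\{1,\dots,n\}$. A matrix $A$ has columns $a_j$, and $A_U$ is its restriction to the columns in $U$. The standard Gaussian measure on $\mathbb R^m$ is $\gamma$, and $\varphi(\cdot;\Sigma)$ is the density of $N(0,\Sigma)$. We put $\hat y=y/\|y\|$. Total variation distance is $\mathrm{TV}$, and $\mathrm h^2(P,Q)=\frac12\int(\sqrt{dP}-\sqrt{dQ})^2$, so that $\mathrm{TV}\le\sqrt2\,\mathrm h$. Logarithms are natural.

Limits are taken as $n\to\infty$, and inequalities are asserted for large $n$. The positive constants $c,C$ do not depend on $n$ and may change from line to line. A probability is *exponentially small* if it is at most $e^{-ck}$. We write $Y\approx Y'$ if $\mathbb P(|Y-Y'|>\eta)$ is exponentially small for each fixed $\eta>0$.

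## 2 Network model

The support $S$ is a uniformly random $k$-subset of $[n]$. Node $v\in[V]$ sees only $X_v=(A_v,y_v)$, where
$$y_v=A_vx_v+\sigma\sqrt k\,w_v,\qquad A_v\in\mathbb R^{m\times n}.$$
The signal $x_v$ vanishes outside $S$. Its entries on $S$, and the entries of $A_v$ and $w_v$, are independent standard Gaussians, also across nodes. The parameters and the communication graph are known to all nodes. Each node ends with an estimate $\hat S_v$ of size $k$.

**Assumption 1.** There are at most $n^{O(1)}$ synchronous rounds. In each round and on each of its links, a node either sends an element of $[n]$ or stays silent. The *cost* is the total number of messages.

Messages may be arbitrary functions of the sender's data, of what it has received, and of random seeds. Silence is free, as it is in DJ-IST. Quantized real values can be sent in several messages, and counting bits instead of messages does not change any exponent below.

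**Assumption 2.** For fixed $\kappa\in[0,1)$, $\nu>0$, $\rho>0$ and $\sigma\ge0$,
$$k=n^{\kappa+o(1)},\qquad k/\log n\to\infty,\qquad V=n^{\nu+o(1)},\qquad m/k\to\rho .$$
Moreover, $\sigma>0$ or $\rho<1$.

Both assumptions hold throughout, and we set
$$\theta=\frac{\rho}{1+\sigma^2}.$$
Since $k/\log n\to\infty$, an exponentially small probability is smaller than every power of $1/n$.

## 3 Voting algorithm

Fix a root node and a shortest-path tree towards it.

**Algorithm 1** (threshold voting with parameter $\beta>0$).

1. Node $v$ votes for each $j$ with $\langle a_{v,j},\hat y_v\rangle^2>2\beta\log n$.
2. The votes are forwarded along the tree.
3. The root selects the $k$ indices with the most votes.

The algorithm works because the correlations have a larger variance on the support.

**Lemma 1.** *Fix $\beta>0$. The probability that $\langle a_j,\hat y\rangle^2>2\beta\log n$ is at most $n^{-\beta}$ if $j\notin S$, and equals $n^{-\beta/(1+\theta)+o(1)}$ if $j\in S$.*

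*Proof.* For $j\notin S$ the correlation is standard Gaussian. For $j\in S$, put $r^2=\|x\|^2+\sigma^2k$ and $u=x_j/r$. Given $x$, the vector $g=y/r$ is standard Gaussian, and $a_j=ug+\sqrt{1-u^2}\,g'$ with $g'$ an independent standard Gaussian vector. Hence
$$\langle a_j,\hat y\rangle=x_j\|g\|/r+\sqrt{1-u^2}\,g_0,$$
where $g_0\sim N(0,1)$ is independent of $(x,g)$.

We have $\|g\|/r\approx\sqrt\theta$ and $u\approx0$. For fixed $\eta>0$, the correlation therefore differs from $\sqrt\theta x_j+g_0\sim N(0,1+\theta)$ by at most $\eta(|x_j|+|g_0|)$, except with exponentially small probability. This error exceeds $\sqrt{\eta\log n}$ with probability at most $2n^{-1/(4\eta)}$. The claim follows from the Gaussian tail by letting $\eta\to0$. ∎

**Theorem 1.** *Under Assumptions 1 and 2, let the graph be connected with diameter $n^{o(1)}$, and fix $\epsilon>0$. For a suitable $\beta$, with probability tending to one, Algorithm 1 returns $S$ at cost at most $n^{\max\{\kappa,\,1-\theta\nu\}+\epsilon}$.*

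*Proof.* Choose $\delta>0$ with $(1+\theta)\delta<\min\{\epsilon,\theta\nu\}$, and let $\beta=(1+\theta)(\nu-\delta)$. Given $S$, the number of votes for each index is binomial.

On $S$ its mean is $n^{\delta+o(1)}$. By the Chernoff bound, all indices of $S$ get at least $\log n$ votes with probability tending to one.

Outside $S$ the mean is at most $n^{-\theta\nu+(1+\theta)\delta+o(1)}\le n^{-c}$. Some such index gets $\log n$ votes with probability at most $n\cdot n^{-c\log n}$.

The expected number of votes is at most $n^{\kappa+\delta+o(1)}+n^{1-\theta\nu+(1+\theta)\delta+o(1)}$. Each vote crosses $n^{o(1)}$ links, so Markov's inequality bounds the cost. There are at most $nV$ votes, so polynomially many rounds suffice. ∎

## 4 The local estimation problem

This section concerns a single node, and we omit $v$. We study how well the node can recognize one column of the support when it has limited information on the other indices.

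### 4.1 Removing one index

Set
$$L=\lceil\sqrt{\log n}\,\rceil,\qquad d=\max\{\sqrt{k\log n},\ k/\log n\},$$
so that $\log n\ll d\ll k$. Split $[n]$ into $L$ blocks whose sizes $n_b$ differ by at most one. Split $k$ in the same way into integers $k_b$. Under the *block prior*, $S$ consists of an independent uniform $k_b$-subset of each block $b$. The uniform prior is the average of the block prior over relabelings of $[n]$. Under either prior, every fixed set $U$ with $|U|\le k$ satisfies
$$\mathbb P(|S\cap U|\ge j)\le2^k(2k/n)^j.\tag{1}$$

Draw $S$ from the block prior and fix a block $J$. Let $i$ be a uniform element of $S\cap J$, and put
$$T=S\setminus\{i\},\qquad K=T\cap J.$$
Then $|K|\le k/L$, and given $T$ the index $i$ is uniform on $J\setminus K$.

Let $P_S$ be the law of the data with support $S$. In the *null experiment* $P_T$, the measurements are instead
$$y=A_Tx_T+\xi a_*+\sigma\sqrt k\,w.$$
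Here $\xi\sim N(0,1)$ and $a_*\sim\gamma$ are independent of everything else, and the node does not see $a_*$.

Let $Z$ consist of $y$ and all columns outside $J\setminus K$. It has the same law under $P_S$ and $P_T$. Under $P_T$, the columns in $J\setminus K$ are independent Gaussians, independent of $Z$. For $U\subseteq[n]$ define
$$\Sigma_U=A_UA_U^{\mathsf T}+\sigma^2kI,\qquad \mu_U=\Sigma_U^{-1}y,\qquad s_U=\operatorname{tr}\Sigma_U^{-1}.$$
For all sets used below, $\Sigma_U$ is almost surely invertible. Let $\mu_U^\perp$ be the component of $\mu_U$ orthogonal to $y$.

The density of $P_S$ with respect to $P_T$ is $\ell_T(a_i)$. Here $\ell_T$, which also depends on $Z$, is the probability density with respect to $\gamma$ that is proportional to
$$\frac{\varphi(y;\Sigma_T+aa^{\mathsf T})}{\varphi(y;\Sigma_T)}=\frac1{\sqrt{1+a^{\mathsf T}\Sigma_T^{-1}a}}\exp\frac{\langle a,\mu_T\rangle^2}{2(1+a^{\mathsf T}\Sigma_T^{-1}a)}.$$
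By Jensen's inequality, the $\gamma$-integral of this expression is at least $(1+s_T)^{-1/2}$. Thus
$$\ell_T(a)\le\sqrt{1+s_T}\,\exp\frac{\langle a,\mu_T\rangle^2}{2(1+a^{\mathsf T}\Sigma_T^{-1}a)}.\tag{2}$$

This formula shows why $T$ must stay hidden. A node that knew $T$ could correlate with $\mu_T$ instead of $y$. The variance ratio in Lemma 1 would rise from $1+\theta$ to about $1+s_T$, which is about $1/(1-\rho)$ without noise. This remark is not used in the proofs.

Let $p$ be the marginal density of $y$, and let $\mathcal U(T)=\{U\subseteq T:|T\setminus U|\le3k/L\}$.

**Lemma 2.** *Except with exponentially small probability,*
$$\|y\|\le Ck\quad\text{and}\quad (k/C)I\preceq\Sigma_U\preceq CkI\ \text{ for all }U\in\mathcal U(T).\tag{3}$$
*On this event, $\varphi(y;\Sigma)\le e^{O(k)}p(y)$ for every $\Sigma\succeq\Sigma_T$. Furthermore,*
$$\langle\mu_T,\hat y\rangle\approx\sqrt\theta,\qquad\|\mu_T^\perp\|^2\approx s_T-\theta,\qquad\max_{U\in\mathcal U(T)}\|\mu_U-\mu_T\|\approx0.$$

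*Proof.* We use the following bound from [15]. With probability at least $1-2e^{-t^2/2}$, an $m\times j$ standard Gaussian matrix has norm at most $\sqrt j+\sqrt m+t$ and, if $m\le j$, smallest singular value at least $\sqrt j-\sqrt m-t$. Since $|\mathcal U(T)|=e^{o(k)}$, and $\sigma>0$ or $\rho<1$, a union bound gives the matrix inequalities in (3). Condition on a matrix $A_T$ satisfying them.

Write $y=\Sigma_T^{1/2}g+\xi a_*$ with $g\sim\gamma$, and note that $\|\xi a_*\|/k\approx0$. Bernstein's inequality gives $g^{\mathsf T}Gg\approx\operatorname{tr}G$ for symmetric $G$ with $\|G\|=O(1/k)$. We apply it to $\Sigma_T/k^2$, $I/k$ and $\Sigma_T^{-1}$. Since also $\operatorname{tr}\Sigma_T/k^2\approx\rho(1+\sigma^2)$, we get
$$\|y\|^2/k^2\approx\rho(1+\sigma^2),\qquad\langle\mu_T,y\rangle/k\approx\rho,\qquad\|\mu_T\|^2\approx s_T .$$
This proves the bound on $\|y\|$ and the first two approximations.

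For $U\in\mathcal U(T)$, the matrix $G=\Sigma_U^{-1}-\Sigma_T^{-1}$ has norm at most $C/k$ and rank $j\le3k/L$. Thus $\|G\Sigma_T^{1/2}g\|^2$ is at most $C/k$ times a $\chi^2_j$ variable. We have $\mathbb P(\chi_j^2>\eta k)\le2^{j/2}e^{-\eta k/4}$ and $\|G\xi a_*\|\le C\|\xi a_*\|/k$. A union bound over $U$ gives the last approximation.

Finally, $p(y)=\mathbb E\,\varphi(y;(\chi_k^2+\sigma^2k)I)$. Restricting to $\chi^2_k\in[k/2,2k]$ shows that $p(y)\ge k^{-m/2}e^{-O(k)}$ when $\|y\|\le Ck$. On the other hand, $\varphi(y;\Sigma)\le(2\pi k/C)^{-m/2}$. ∎

### 4.2 Averaging over the other indices

We first show that the local data do not reveal the direction of $\mu_T^\perp$.

**Lemma 3.** *Let $T'$ be a conditionally independent copy of $T$ given $(K,Z)$. Then $\langle\mu_T^\perp,\mu_{T'}^\perp\rangle\approx0$.*

*Proof.* Fix $\eta>0$. We choose a small $\eta'>0$ at the end, and the constants $C$ below do not depend on it. Condition on $K$, and draw the pair $(T',\xi')$ from the conditional law of $(T,\xi)$ given $Z$.

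Let $\mathbb Q$ be the law under which $(T,\xi)$, $(T',\xi')$, $y$ and the columns in $Z$ are independent, with their original marginals. Put
$$F=\frac{\varphi(y;\Sigma_T+\xi^2I)}{p(y)},\qquad F'=\frac{\varphi(y;\Sigma_{T'}+\xi'^2I)}{p(y)},\qquad\bar F=\mathbb E_{\mathbb Q}[F\mid Z].$$
The true joint law has density $FF'/\bar F$ with respect to $\mathbb Q$. It gives the event $\bar F<e^{-\eta'k}$ probability at most $e^{-\eta'k}$.

Let $\mathcal E$ be the event that $T$ and $T'$ both satisfy (3) and that
$$\xi'^2\le\eta'k,\qquad\max_{U\in\mathcal U(T')}\|\mu_U-\mu_{T'}\|\le\eta',\qquad|\langle\mu_T^\perp,\mu_{T'}^\perp\rangle|>\eta .$$
The triples $(T,\xi,Z)$ and $(T',\xi',Z)$ have the same law. By Lemma 2, it therefore suffices to show that $e^{\eta'k}\,\mathbb E_{\mathbb Q}[FF'1_{\mathcal E}]$ is exponentially small.

*Large intersections.* If $|T\cap T'|>3k/L$, the two sets share at least $2k/L$ indices outside $J$. By (1), this has $\mathbb Q$-probability $e^{-\omega(k)}$. On $\mathcal E$ we have $F'\le e^{O(k)}$, and $\mathbb E_{\mathbb Q}[F\mid T,T']=1$. These pairs contribute $e^{-\omega(k)}$.

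*Small intersections.* Fix $T,T'$ with $|T\cap T'|\le3k/L$, and put $U=T'\setminus T\in\mathcal U(T')$. On $\mathcal E$, the vectors $\mu_T,\mu_{T'},\mu_U$ have norm at most $C$, and
$$y^{\mathsf T}(\Sigma_{T'}+\xi'^2I)^{-1}y\ \ge\ \langle y,\mu_{T'}\rangle-\xi'^2\|\mu_{T'}\|^2\ \ge\ y^{\mathsf T}\Sigma_U^{-1}y-C\eta'k .$$
Also $\det(\Sigma_{T'}+\xi'^2I)\ge\det\Sigma_U$. Hence $F'\le e^{C\eta'k}F''$, where $F''=\varphi(y;\Sigma_U)/p(y)$. For small $\eta'$ we also have $|\langle\mu_T^\perp,\mu_U^\perp\rangle|>\eta/2$ on $\mathcal E$.

Since $U$ and $T$ are disjoint, $FF''$ is a probability density with respect to $\mathbb Q(\cdot\mid T,T')$. To see this, integrate first over $(\xi,A_T)$ and then over $y$. Given $y$, this law is invariant under $A_U\mapsto OA_U$ for every orthogonal $O$ that fixes $y$. The map sends $\mu_U^\perp$ to $O\mu_U^\perp$ and leaves $\mu_T$ unchanged. So, given $y$, $\mu_T$ and $\|\mu_U^\perp\|$, the direction of $\mu_U^\perp$ is uniform in the hyperplane $y^\perp$.

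A uniform unit vector in $\mathbb R^{m-1}$ has a given coordinate larger than $t$ in absolute value with probability at most $2e^{-(m-1)t^2/2}$. The small intersections therefore contribute at most $2e^{C\eta'k-\eta^2k/C}$. Choosing $\eta'$ small enough in terms of $\eta^2$ completes the proof. ∎

Fix $\delta>0$ and put
$$B=n^{\theta(\nu+\delta)+2\delta}.$$
The next result says that side information of order $d$ on $T$ leaves the averaged likelihood ratio essentially bounded by $B$.

**Proposition 1.** *For every fixed $D>0$ there are functions $0\le\tilde\ell_T\le\ell_T$, depending on $(T,Z)$, with the following properties.*

*(i) $\mathbb E\int(\ell_T-\tilde\ell_T)\,d\gamma\le n^{-\nu-\delta+o(1)}$.*

*(ii) Let $\lambda$ be any random measure of mass at most one on the possible values of $T$, such that $\lambda(U)\le e^{4d}\,\mathbb P(T=U\mid K,Z)$ for all $U$. Then $\psi=\sum_U\lambda(U)\tilde\ell_U$ satisfies $\mathbb E\int(\psi-B)_+\,d\gamma\le n^{-D}$.*

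*Proof.* Fix an integer $q\ge2$ with $2Bn^{-q\delta}\le n^{-D}$. Let $\beta=(1+\theta)(\nu+\delta)$, and fix $\eta\in(0,1/(q+1))$ so small that
$$\frac{\beta(\theta+\eta)}{1+\theta-(q+1)\eta}\le\theta(\nu+\delta)+\frac\delta2 .$$
Let $\tilde\ell_T(a)=\ell_T(a)$ if all of the following hold, and $\tilde\ell_T(a)=0$ otherwise:
$$s_T\le C,\qquad\|\mu_T^\perp\|^2\le C,\qquad\langle\mu_T,\hat y\rangle^2\le\theta+\eta,$$
$$a^{\mathsf T}\Sigma_T^{-1}a\ge\theta+\|\mu_T^\perp\|^2-\eta,\qquad\langle a,\mu_T\rangle^2\le d,\qquad\langle a,\hat y\rangle^2\le2\beta\log n .$$

*Proof of (i).* The left side is the probability, under $P_S$, that some condition fails at $a=a_i$. Since $a_i$ is independent of $A_T$, we have $t:=a_i^{\mathsf T}\Sigma_T^{-1}a_i\approx s_T$. By Lemma 2, the first four conditions fail with exponentially small probability. Given $A$, the variable $\langle a_i,\mu_T\rangle$ is $N(0,t+t^2)$, so the fifth fails with probability at most $e^{-cd}$. By Lemma 1, the last fails with probability $n^{-\nu-\delta+o(1)}$.

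*Proof of (ii).* Where $\tilde\ell_T(a)>0$, the Cauchy–Schwarz inequality gives
$$\frac{\langle a,\mu_T\rangle^2}{1+a^{\mathsf T}\Sigma_T^{-1}a}\le\frac{\langle\mu_T,\hat y\rangle^2\langle a,\hat y\rangle^2}{1+\theta-(q+1)\eta}+G_T(a)^2,\qquad G_T(a):=\frac{\langle a,\mu_T^\perp\rangle}{\sqrt{\|\mu_T^\perp\|^2+q\eta}} .$$
By (2), we obtain the two bounds
$$\tilde\ell_T\le Cn^{\theta(\nu+\delta)+\delta/2}e^{G_T^2/2},\qquad\tilde\ell_T\le Ce^{d/2}.\tag{4}$$

Consider sets $T_1,\dots,T_q$ whose vectors $\mu_{T_j}^\perp$ have pairwise inner products at most $\eta$ in absolute value. We bound $\int\prod_j\tilde\ell_{T_j}\,d\gamma$, so we may assume that all $\|\mu_{T_j}^\perp\|^2\le C$. The Gram matrix of these vectors is at most $\operatorname{diag}(\|\mu_{T_j}^\perp\|^2+(q-1)\eta)$. Under $\gamma$, the Gaussian vector $(G_{T_j})_j$ therefore has covariance at most $\big(1-\frac{\eta}{C+q\eta}\big)I$. It follows that $\int\exp(\frac12\sum_jG_{T_j}^2)\,d\gamma=O(1)$, and the first bound in (4) gives
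$$\int\prod_j\tilde\ell_{T_j}\,d\gamma\le(Bn^{-\delta})^q .$$

Now expand $\psi^q$, and use the second bound in (4) for the remaining tuples. This yields
$$\int\psi^q\,d\gamma\le(Bn^{-\delta})^q+q^2e^{8d}(Ce^{d/2})^q\;\mathbb P\big(|\langle\mu_T^\perp,\mu_{T'}^\perp\rangle|>\eta\ \big|\ K,Z\big).$$
By Lemma 3 and $d=o(k)$, the last term has expectation at most $1$. Since $(\psi-B)_+\le\psi^q/B^{q-1}$ and $B\ge n^\delta$, we get $\mathbb E\int(\psi-B)_+\,d\gamma\le2Bn^{-q\delta}\le n^{-D}$. ∎

## 5 Optimality of voting

By averaging, we may fix all random seeds. We also let every node hear every message. Assign one binary slot to each combination of round, sender, receiver and index, and write $1$ in it when that message is sent.

The result is a *board protocol*. It has $N=n^{O(1)}$ slots, each with a fixed owner, and each bit is a function of its owner's data and the earlier bits. The cost is the number of ones, so at most $(N+1)^M$ transcripts have cost at most $M$. We write $\Pi_t$ for the first $t$ bits.

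The term $k$ in the cost follows by counting.

**Lemma 4.** *Fix $\epsilon>0$. For any node $v$, the probability that $v$ receives at most $k/\log n$ messages and that $|\hat S_v\cap S|\ge\epsilon k$ is exponentially small.*

*Proof.* There are $e^{O(k)}$ patterns of at most $k/\log n$ received messages. So $X_v$ determines a list of $e^{O(k)}$ possible estimates. If $S$, $A_v$ and $y_v$ were independent, then by (1) some set in the list would meet $S$ in $\epsilon k$ indices with probability $e^{-\omega(k)}$. The true law has density $\varphi(y_v;\Sigma_S)/p(y_v)$ with respect to the independent one. By Lemma 2, this density is at most $e^{O(k)}$ except with exponentially small probability. ∎

For the term $nV^{-\theta}$, we use the block prior and a board protocol whose cost is at most $n^{1-\delta}/B$ on every input. From now on, $P_S$ and $P_T$ also denote the product laws over all nodes.

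Let $\bar P$ be the law of the transcript under the block prior. For a prefix $\pi$, and for $U=S$ or $U=T$, put
$$R_U(\pi)=P_U(\pi)/\bar P(\pi).$$
All these laws have the same null sets, because the data have positive densities. Let $\tau$ be the first $t$ with $R_T(\Pi_t)>e^{2d}$, and let $\tau=N$ if there is none.

### 5.1 Information on one index

In this subsection $(T,i)$ is random as in Section 4.1, and the data are drawn from $P_T$. Fix a node $v$, write $Z=Z_v$, and let
$$\Lambda_t=\frac{\mathbb P(T\mid K,Z,\Pi_t)}{\mathbb P(T\mid K,Z)},$$
evaluated at the actual $T$. Before time $\tau$, the transcript says little about $T$ to an outside observer. The next lemma transfers this to the node.

**Lemma 5.** *For each $t$, $\ \mathbb P(t<\tau,\ \Lambda_t>e^{4d})\le2e^{-d}$.*

*Proof.* Let $\mathcal X_u(\pi)$ be the set of inputs of node $u$ that are consistent with its own bits in $\pi$. The inputs producing $\pi$ form the product of these sets. Thus $P_T(\pi)=P_T^v(\pi)P_T^{-v}(\pi)$, where
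$$P_T^v(\pi)=P_T(X_v\in\mathcal X_v(\pi)),\qquad P_T^{-v}(\pi)=\prod_{u\ne v}P_T(X_u\in\mathcal X_u(\pi)).$$
Write also $\bar P=\bar P^v\bar P^{-v}$. The first factor is the product, over the slots of $v$, of the $\bar P$-conditional probability of each bit given the earlier ones. The second is the same product over the other slots. After a null prefix, these conditional probabilities are set to $1/2$.

Put $\hat P^{-v}(\pi)=\mathbb E[P_T^{-v}(\pi)\mid K,Z]$. By Bayes' rule, at $\pi=\Pi_t$,
$$\Lambda_t=\frac{P_T^{-v}}{\hat P^{-v}}=R_T\cdot\frac{\bar P^v}{P_T^v}\cdot\frac{\bar P^{-v}}{\hat P^{-v}} .$$

Given $T$, the second factor has mean at most $\sum_\pi\bar P^v(\pi)P_T^{-v}(\pi)$. This sum is $1$, because its terms are the law of $\Pi_t$ when $v$ draws its bits from the conditional probabilities of $\bar P$.

Given $(K,X_v)$, the prefix $\pi$ has probability $1\{X_v\in\mathcal X_v(\pi)\}\hat P^{-v}(\pi)$. So the third factor has mean at most $\sum_\pi1\{X_v\in\mathcal X_v(\pi)\}\bar P^{-v}(\pi)$. This sum is also $1$, by the same argument applied to the other nodes.

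By Markov's inequality, each of these two factors exceeds $e^d$ with probability at most $e^{-d}$. When $t<\tau$, the first factor is at most $e^{2d}$. ∎

We use the following result of Jayram [11], in the form of [8, Lemma 2]. Suppose that the players of a blackboard protocol have independent inputs, each drawn from one of two laws. Let $\mathsf P_0$, $\mathsf P_1$ and $\mathsf P_{(v)}$ be the transcript laws when, respectively, no player, every player and only player $v$ uses the second law. Then, for an absolute constant $C$,
$$\mathrm h^2(\mathsf P_0,\mathsf P_1)\le C\sum_v\mathrm h^2(\mathsf P_0,\mathsf P_{(v)}).\tag{5}$$

**Proposition 2.** *Let $\Delta(T,i)$ be the total variation distance between the laws of $\Pi_\tau$ under $P_S$ and under $P_T$. Then $\mathbb E\,\Delta(T,i)\le n^{-\delta/2+o(1)}$, uniformly over the block $J$.*

*Proof.* For fixed $T$, stopping at $\tau$ gives another protocol. So (5) applies, with $P_T$ as the first law and $P_S$ as the second. Fix $v$, and call its term $\mathrm h_v^2$. We use the convex function
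$$f(x)=\frac{(x-1)^2}{x+1}=x-3+\frac4{x+1},\qquad x\ge0.$$
It satisfies $(\sqrt x-1)^2\le f(x)\le2(\sqrt x-1)^2$ and $f(x)\le x+1$.

*Step 1: a martingale that does not depend on the hidden indices.* Let $\mathcal G_t$ be generated by $(T,i,Z,\Pi_t)$, and $\mathcal F_t$ by $(K,i,Z,\Pi_t)$. Given $\mathcal G_t$, the columns of $A_v$ in $J\setminus K$ are Gaussians conditioned on $X_v\in\mathcal X_v(\Pi_t)$. This law depends on $T$ only through $K$.

Let $\alpha_t$ be the conditional density of $a_{v,i}$ given $\mathcal G_t$, with respect to $\gamma$. For almost every $a$, the sequence $\alpha_t(a)$ is a $\mathcal G_t$-martingale with $\alpha_0(a)=1$. Define
$$\Gamma_t(a)=\mathbb E[f(\alpha_{t+1}(a))\mid\mathcal G_t]-f(\alpha_t(a)).$$
Convexity and the second formula for $f$ give $0\le\Gamma_t\le4$.

If slot $t+1$ does not belong to $v$, then $\alpha_{t+1}=\alpha_t$ and $\Gamma_t=0$. If it does, the next bit is a function of $(X_v,\Pi_t)$, so its conditional law depends on $T$ only through $K$. In both cases $\Gamma_t$ is $\mathcal F_t$-measurable.

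*Step 2: decomposition over time.* If only node $v$ is switched to $P_S$, the likelihood ratio of $(Z,\Pi_\tau)$ is $\int\ell_T\alpha_\tau\,d\gamma$. Data processing, followed by Jensen's inequality for the probability measure $\ell_T\,d\gamma$, gives
$$\mathbb E\,\mathrm h_v^2\le\mathbb E\,f\Big(\int\ell_T\alpha_\tau\,d\gamma\Big)\le\mathbb E\int\ell_T\,f(\alpha_\tau)\,d\gamma .$$
Take $\tilde\ell_T$ from Proposition 1, with $D$ so large that $VNn^{-D}\le n^{-\delta}$. The functions $\ell_T$ and $\tilde\ell_T$ are $\mathcal G_0$-measurable, $\tau$ is a $\mathcal G_t$-stopping time, and $\mathbb E[f(\alpha_\tau(a))\mid\mathcal G_0]\le2$. Hence
$$\mathbb E\,\mathrm h_v^2\le2n^{-\nu-\delta+o(1)}+\sum_{t<N}\mathbb E\Big[1\{t<\tau\}\int\tilde\ell_T\,\Gamma_t\,d\gamma\Big].$$

*Step 3: averaging over $T$.* The last integral is at most $4$. By Lemma 5, replacing $1\{t<\tau\}$ with $1\{\Lambda_t\le e^{4d}\}$ loses at most $8e^{-d}$ in each term. As $\Gamma_t$ is $\mathcal F_t$-measurable, the new term equals $\mathbb E\int\psi_t\Gamma_t\,d\gamma$, where
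$$\psi_t(a)=\mathbb E\big[\tilde\ell_T(a)\,1\{\Lambda_t\le e^{4d}\}\ \big|\ \mathcal F_t\big].$$
Given $K$, the index $i$ is independent of $(T,Z,\Pi_t)$. So $\psi_t$ has the form required in Proposition 1(ii). Using $\psi_t\Gamma_t\le B\Gamma_t+4(\psi_t-B)_+$ and summing over $t$, we get
$$\mathbb E\,\mathrm h_v^2\le2n^{-\nu-\delta+o(1)}+8Ne^{-d}+4Nn^{-D}+B\,\mathbb E\int f(\alpha_N)\,d\gamma .\tag{6}$$

*Step 4: summing over the nodes.* Every density $\alpha$ satisfies $\int(\sqrt\alpha-1)^2d\gamma\le\int\alpha\log\alpha\,d\gamma$. Thus
$$\mathbb E\int f(\alpha_N)\,d\gamma\le2I(a_{v,i};\Pi_N\mid T,i,Z_v)\le2I(a_{v,i};\Pi_N\mid T,i,Z_1,\dots,Z_V).$$
The second inequality holds because, given $(T,i)$, the column $a_{v,i}$ is independent of $(Z_1,\dots,Z_V)$.

Given $(T,Z_1,\dots,Z_V)$, the columns $a_{v,j}$ with $v\in[V]$ and $j\in J\setminus K$ are independent. Their conditional mutual informations with $\Pi_N$ therefore add up to at most
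$$H(\Pi_N)\le(n^{1-\delta}/B)\log(N+1).$$
Since $i$ is uniform on $n^{1-o(1)}$ values, the last terms of (6) add up over $v$ to at most $n^{-\delta+o(1)}$. So do the other terms. The claim follows from (5), $\mathrm{TV}\le\sqrt2\,\mathrm h$ and Jensen's inequality. ∎

### 5.2 Information on the whole support

The time $\tau$ depends on which index was removed. To combine the $k$ indices, we need a single stopping rule that barely changes when one index is removed.

For $U=S$ or $U=T$, put $W_t^U=e^{-d}\sum_{j=1}^tR_U(\Pi_j)$. Given $U$ and the transcript, draw $\zeta\in\{1,\dots,N,\infty\}$ so that $\mathbb P(\zeta>t)=1/(1+W_t^U)$ for $t\le N$. Then
$$\mathbb P(\zeta=t\mid U,\Pi_N)=\frac{e^{-d}R_U(\Pi_t)}{(1+W_{t-1}^U)(1+W_t^U)}.\tag{7}$$
Let $Q_U$ be the law of $(\zeta,\Pi_{\zeta\wedge N})$ when the data follow $P_U$. Let $\Pi^*$ denote this pair in the true experiment, so that its law given $S$ is $Q_S$.

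**Proposition 3.** *Under the block prior, $I(S;\Pi^*)\le kn^{-c}$ for some $c>0$.*

*Proof.* Fix $(T,i)$ and put $u=\sqrt{\Delta(T,i)}$. The ratio $r_t=R_S(\Pi_t)/R_T(\Pi_t)$ is a $P_T$-martingale with $\mathbb E|r_\tau-1|=2u^2$. By Doob's inequality, the event $\max_{t\le\tau}|r_t-1|>u$ has $P_T$-probability at most $2u$. If $\tau<N$, then $W_\tau^T\ge e^d$, so $\zeta>\tau$ has conditional probability at most $e^{-d}$.

Hence, with $Q_T$-probability at least $1-2u-e^{-d}$, we have $|r_t-1|\le u$ for all $t\le\zeta\wedge N$. On such outcomes, (7) and the formula for $\mathbb P(\zeta=\infty)$ give
$$\frac{Q_S}{Q_T}\ge\frac{(1-u)^2}{(1+u)^2}\ge1-4u .$$
Thus $\mathrm{TV}(Q_S,Q_T)\le6u+e^{-d}$. By Proposition 2, its mean is at most $n^{-\delta/4+o(1)}$.

Given $(T,i)$, couple $\Pi^*$ optimally with $\Pi'\sim Q_T$, and let $E$ indicate that they differ. Given $T$, the variable $\Pi'$ is independent of $i$. Therefore
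$$I(i;\Pi^*\mid T)\le I(i;\Pi',E,\Pi^*\mid T)\le H(E)+\mathbb P(E=1)\log n\le n^{-\delta/4+o(1)} .$$

List $S$ as $i_1,\dots,i_k$, block by block and in random order within each block. Let $b(j)$ be the block of $i_j$. Then $H(i_1,\dots,i_k)\le\sum_j\log n_{b(j)}$, while
$$H(i_1,\dots,i_k\mid\Pi^*)\ge\sum_jH\big(i_j\mid(i_l)_{l\ne j},\Pi^*\big)\ge\sum_j\Big[\log(n_{b(j)}-k_{b(j)}+1)-n^{-\delta/4+o(1)}\Big].$$
Subtracting gives $I(S;\Pi^*)\le k\big(O(k/n)+n^{-\delta/4+o(1)}\big)$. The claim follows because $\kappa<1$. ∎

We can now prove the main result.

**Theorem 2.** *Under Assumptions 1 and 2, fix $\epsilon>0$. For every sequence of graphs, protocols and nodes $v$,*
$$\mathbb P\Big(\text{cost}\le n^{\max\{\kappa,\,1-\theta\nu\}-\epsilon}\ \text{ and }\ |\hat S_v\cap S|\ge\epsilon k\Big)\to0 .$$
*This remains true if each message is heard by all nodes and counted once.*

*Proof.* If $\kappa\ge1-\theta\nu$, the cost bound is below $k/\log n$, and Lemma 4 applies.

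Otherwise, let $M=n^{1-\theta\nu-\epsilon}$. Choose $\delta>0$ so small that
$$M+k\le n^{1-\theta\nu-(\theta+3)\delta}=n^{1-\delta}/B .$$
Pass to the board protocol, and force all bits to zero once $\lfloor M\rfloor$ ones have appeared. Append $n$ slots in which $v$ writes the indicator vector of its estimate. The new protocol costs at most $n^{1-\delta}/B$ on every input. Its estimate agrees with the original one whenever the original cost is at most $M$. By averaging over relabelings, it suffices to show that it fails under the block prior.

Consider an event for $(S,\Pi^*)$ that has probability at most $e^{-d/2}$ under the product of the marginals. By data processing for relative entropy, its true probability is at most
$$\frac{I(S;\Pi^*)+\log2}{d/2}=o(1).\tag{8}$$
Here we used Proposition 3, $d\ge k/\log n$ and $d\to\infty$.

For each fixed prefix $\pi$, the prior mean of $R_S(\pi)$ is $1$. So (8) applies to the event $R_S(\Pi_{\zeta\wedge N})\ge e^{d/2}$. By (7), the probability that $\zeta<\infty$ and $R_S(\Pi_\zeta)<e^{d/2}$ is at most $Ne^{-d/2}$. Hence $\zeta=\infty$ with probability $1-o(1)$.

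When $\zeta=\infty$, the estimate is a function of $\Pi^*$. The event that $\zeta=\infty$ and $|\hat S_v\cap S|\ge\epsilon k$ has probability at most $2^k(2k/n)^{\epsilon k}\le e^{-d/2}$ under the product of the marginals, by (1). Applying (8) once more completes the proof. ∎

## 6 Analysis of transmission efficiency

In [1], every node has to learn the support, and transmissions are counted on each link. This adds the cost of distributing the answer.

**Corollary 1.** *Under Assumptions 1 and 2, let $\chi=\max\{\kappa+\nu,\,1-\theta\nu\}$ and fix $\epsilon>0$.*

*(i) On connected graphs of diameter $n^{o(1)}$, all nodes can recover $S$ at cost at most $n^{\chi+\epsilon}$, with probability tending to one.*

*(ii) On any graphs, if the cost is at most $n^{\chi-\epsilon}$ with probability tending to one, then the expected fraction of nodes with $|\hat S_v\cap S|\ge\epsilon k$ tends to zero.*

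*Proof.* For (i), run Algorithm 1 and send the result down the tree, which takes $k(V-1)$ further messages.

For (ii), if $\chi=1-\theta\nu$, apply Theorem 2 to the node most likely to succeed. Otherwise, at most $n^{\kappa+\nu-\epsilon}(\log n)/k=o(V)$ nodes receive more than $k/\log n$ messages when the cost bound holds. Lemma 4 covers the others. ∎

The exponent $\chi$ is smallest at $\nu^*=(1-\kappa)/(1+\theta)$, where the cost is $n^{o(1)}k(n/k)^{1/(1+\theta)}$. Without noise, this is $n^{o(1)}k(n/k)^{k/(k+m)}$.

The table compares three methods on connected graphs of bounded degree and diameter $n^{o(1)}$.

| Method | Number of messages | Consequence |
|---|---|---|
| DJ-IST [1] | at least $V(n-k)$ if all nodes succeed | exponent at least $1+\nu>\chi$ |
| DC-OMP 1 [3] | $O(Vk)$ | fails when $\nu<\nu^*$ |
| Threshold voting | $n^{\chi+o(1)}$ | optimal exponent |

The first row holds because DJ-IST starts with all $n$ components active and announces each one that it switches off. The second follows from Corollary 1(ii), and it applies to every method that sends $O(k)$ indices per link.

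## 7 Conclusion

Under Assumptions 1 and 2, one node can learn the common support with $n^{o(1)}(k+nV^{-\theta})$ messages on graphs of small diameter. Interaction, broadcast and unlimited local computation do not improve this exponent. The gap to DJ-IST is a power of $n$.

The results are asymptotic and leave the factors $n^{o(1)}$ undetermined. They do not cover noiseless measurements with $\rho\ge1$. For $m\ge k+1$, which includes the regime where DJ-IST succeeds in the experiments of [1], a node with unlimited computation needs no messages at all. The noiseless boundary case $m=k$ remains open.
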